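# One lead is enough: linear completeness in mixed-frequency IV regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when an instrument that evolves in continuous time, but is recorded once a day, identifies the intraday slope function in the mixed-frequency IV regression of Babii (2020). For a smooth reflected diffusion, the answer depends only on timing. The entire past record is never linearly complete, whatever the first stage. The two readings that enclose the day are linearly complete for every nonconstant first stage. We give exact criteria for more general scalar diffusions and show that smoothness cannot be dropped. We also derive convergence rates without source or link conditions. With a linear first stage, a generic smooth diffusion, and a slope of Sobolev smoothness $p$, the minimax mean-integrated squared error is of order $(\log T)^{-2p}$, and the Tikhonov estimator attains it with a universal tuning rule. Reflected Brownian motion is strictly harder, because the multiplication table has few distinct entries.

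**Keywords:** mixed-frequency data, linear completeness, aliasing, diffusions, Müntz theorem, Tikhonov regularization.
**JEL Classifications:** C14, C22, C26.

## 1 Introduction

Many prices are now recorded every few minutes, while the exogenous forces that move them are often on file once a day. Babii (2020) showed that this mismatch need not prevent IV estimation. In his regression, a low-frequency instrument identifies an entire intraday slope function under a condition called linear completeness. A Tikhonov estimator then converges at a polynomial rate under a source condition. Both conditions are assumed.

His leading instrument, the temperature, is not a low-frequency variable by nature. It moves continuously and shifts the regressor continuously, and only its record is coarse. Once the dynamics of such an instrument are specified, linear completeness is either true or false, and the degree of ill-posedness is fixed as well.

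In this paper, we determine both when the instrument is a stationary scalar diffusion. For a smooth diffusion between two reflecting barriers, no number of lags is enough, while a single lead is always enough. The reason is that past readings reveal the Laplace transform of the slope at the eigenvalues $\lambda_k\asymp k^2$ of the diffusion, and these points are too sparse to determine it. Readings on both sides of the day reveal the transform at differences $\lambda_j-\lambda_k$. We show that every nonconstant first stage activates enough of these differences.

The arithmetic of the same differences governs the estimation accuracy. A sample of size $T$ gives access to about $\sqrt{\log T}$ eigenvalues, and hence to at most about $\log T$ differences. The rate depends on how many of them are active and distinct.

**Contribution and related literature.** Our results bear on three lines of work. The first is functional IV regression. Florens and Van Bellegem (2015) and Johannes (2016) use functional instruments, Babii (2020) uses a low-frequency one, and Babii and Florens (2017) study estimation when completeness fails. Rates in this literature rest on source or link conditions; see also Chen and Reiss (2011). To our knowledge, neither linear completeness nor minimax rates have been derived from the dynamics of a sampled instrument. Pennig, Mogensen, and Kilbertus (2026) use a continuous-time instrument and give a rank condition for finitely many drift parameters.

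The second is aliasing. Sims (1971) described how sampling distorts a continuous-time distributed lag, and Robinson (1975) estimated parametric lags under an aliasing condition. Hansen and Scheinkman (1995) showed that sampled data identify the generator of a reversible process. Gong et al. (2017) used non-Gaussianity to identify temporally aggregated vector autoregressions. We show that a smooth reflected diffusion aliases no compactly supported lag function.

Lastly, our tools come from control and approximation theory. The negative result for lags is an instance of the moment method of Fattorini and Russell (1971). Our bound on the first-stage coefficients is a two-index version of a boundary calculation used by Beauchard and Laurent (2010). Recovering a time-dependent coefficient from two endpoints also resembles the initial-to-final-state problem for the Schrödinger equation on $\mathbf R^n$, for which Cañizares and Zacharopoulos (2026) prove logarithmic stability. Our main contributions are Theorems 2.3, 3.1, and 3.2.

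Section 2 introduces the model and studies identification. Section 3 gives the convergence rates, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 Mixed-frequency IV regression with a sampled diffusion

This section adds a first stage to the regression and determines which readings of the instrument identify the slope.

### 2.1 The model

On each day $t$ we observe an outcome $Y_t$, a trajectory $Z_t\in L_2[0,1]$, and the opening reading $X_t$ of a process $(X_\tau)_{\tau\in\mathbf R}$. The data are stationary, have finite second moments, and satisfy
$$
Y_t=\int_0^1\beta(s)Z_t(s)\,ds+U_t,\qquad Z_t(s)=g(s)+f(X_{t+s})+V_t(s). \tag{1}
$$
Here $g\in L_2[0,1]$ is a deterministic daily pattern and the *first stage* $f$ is bounded and measurable. Both are unknown. With $\mathcal X=\sigma(X_k:k\in\mathbf Z)$, exogeneity means that
$$
\mathbb E[U_t|\mathcal X]=0,\qquad \mathbb E[V_t(s)|\mathcal X]=0. \tag{2}
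$$
The dependence between $U_t$ and $V_t$ is unrestricted.

**Assumption 2.1.** *The process $X$ is a stationary diffusion, $dX_\tau=\mu(X_\tau)d\tau+\sigma(X_\tau)dB_\tau$, on a bounded or unbounded interval. In the interior, $\sigma$ is continuous and positive and $\mu$ is locally integrable. Attainable endpoints reflect instantaneously.*

Let $\rho$ and $F$ be the stationary density and distribution function. The process is reversible, so its transition operators are $P_s=e^{-sA}$ for a self-adjoint operator $A\ge0$ on $L_2(\rho)$. The quadratic form of $A$ is $\frac12\int\sigma^2(u')^2\rho$, and its null space consists of the constants.

Our sharpest results concern the model commonly used for diffusions sampled at a low frequency; see Gobet, Hoffmann, and Reiss (2004).

**Assumption 2.2.** *Assumption 2.1 holds on $[0,1]$ with $\mu\in C^1[0,1]$, $\sigma\in C^2[0,1]$, and $\min\sigma>0$.*

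**Example 2.1** (Temperature). Let $X$ be a rescaled temperature with $\mu(x)=\theta(\frac12-x)$, $\theta>0$, $\sigma=1$, and reflection at $0$ and $1$. Assumption 2.2 holds. The first stage may be linear, or U-shaped because of heating and cooling.

**Example 2.2** (Shares). A share, such as the available fraction of wind capacity, can be modeled by the Jacobi diffusion with $\mu(x)=\theta(\frac12-x)$ and $\sigma^2(x)=x(1-x)$. It satisfies Assumption 2.1 but not Assumption 2.2.

### 2.2 Identification

By stationarity we consider day $t=0$. Following Babii (2020), we call an $\mathcal X$-measurable instrument $W$ *linearly complete* if, for $b\in L_2[0,1]$,
$$
\mathbb E[\langle Z_0,b\rangle|W]=0\implies b=0.
$$
In model (1), this conditional expectation equals $\langle g,b\rangle+\mathbb E[\xi_b|W]$, where
$$
\xi_b=\int b(s)f(X_s)\,ds.
$$

We start with lags. Put
$$
J=\int\frac{2F(x)(1-F(x))}{\sigma^2(x)\rho(x)}\,dx .
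$$
The scale density is proportional to $1/(\sigma^2\rho)$, so Feller's boundary test shows that $J=\infty$ exactly when at least one endpoint is natural. This is the case for the unreflected Ornstein–Uhlenbeck and square-root processes. In contrast, $J<\infty$ under Assumption 2.2, in Example 2.2, and for $dX=-X^3d\tau+dB$ on the real line.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(i) If $J<\infty$, then $(X_0,X_{-1},X_{-2},\dots)$ is not linearly complete for any $f$. Every subinterval of the day supports an infinite-dimensional space of smooth unidentified directions.*

*(ii) If $J=\infty$, then $X_0$ alone is linearly complete for every bounded monotone $f$ that is not a.e. constant.*

By reversibility, the same statements hold for $(X_1,X_2,\dots)$ and $X_1$.

Suppose now that $J<\infty$, so that neither side of the day suffices alone. By Lemma A.2, $A$ has an orthonormal eigenbasis $(\phi_k)_{k\ge0}$ with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Put
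$$
f_{jk}=\int f\phi_j\phi_k\,\rho,\qquad \omega_{jk}=\lambda_j-\lambda_k .
$$
Given $X_s$, the readings $X_0$ and $X_1$ are independent. Hence, by reversibility,
$$
\mathbb E[f(X_s)\phi_j(X_0)\phi_k(X_1)]=f_{jk}\,e^{-\lambda_js-\lambda_k(1-s)}=f_{jk}\,e^{-\lambda_k}e^{-\omega_{jk}s}. \tag{3}
$$
Let $\Omega(f)$ be the set of positive $\omega_{jk}$ with $f_{jk}\ne0$. A value attained by several pairs is counted once.

**Theorem 2.2.** *Let Assumption 2.1 hold with $J<\infty$. The following are equivalent:*

*(a) $\sum_{\omega\in\Omega(f)}1/\omega=\infty$;*

*(b) $(X_0,X_1)$ is linearly complete;*

*(c) $(X_k)_{k\in\mathbf Z}$ is linearly complete;*

*(d) $\mathbb E[\xi_b|\mathcal X]$ is nonconstant for every nonzero, compactly supported $b\in L_2(\mathbf R)$.*

To illustrate, take $f(x)=x$ in Example 2.2. Since $\mathbb E[X_s|X_0]$ is affine, the whole past identifies only two linear functionals of $\beta$. However, the $\phi_k$ are orthogonal polynomials, and their three-term recurrence gives $f_{k+1,k}\neq0$. As $\omega_{k+1,k}=\theta+k$, one lead identifies all of $\beta$.

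Our main identification result shows that, for smooth reflected diffusions, there is nothing to verify.

**Theorem 2.3.** *(i) Under Assumption 2.2, properties (a)–(d) hold for every bounded $f$ that is not a.e. constant.*

*(ii) There is a reflected diffusion on $[0,1]$ with $\sigma^2=2$ and $\mu\in L_2[0,1]$ for which (a)–(d) fail for every bounded $f$.*

Part (i) has no exceptional set of coefficients or first stages. Linear completeness reduces to the relevance of the instrument. Part (ii) shows that this is not a general property of Markov processes. Its diffusion has a continuous positive density and eigenvalues $\lambda_k\sim\pi^2k^2$, but too many of their differences coincide.

Property (d) has two further consequences. First, the whole record remains linearly complete if the readings are taken at another hour, or if $f(X_{t+s})$ in (1) is replaced by a nonzero distributed lag of $f(X)$ of finite length. Either change replaces $b$ by its convolution with a nonzero compactly supported measure, and this operation is injective.

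Second, consider the aliasing problem of Sims (1971),
$$
Y_t=\int\beta(s)X_{t-s}\,ds+U_t,\qquad \mathbb E[U_t|\mathcal X]=0,
$$
in which only $(Y_t,X_t)_{t\in\mathbf Z}$ is observed. These data identify $A=-\log P_1$, and hence the law of the path of $X$. Under Assumption 2.2, they therefore identify every compactly supported $\beta\in L_2(\mathbf R)$, with no high-frequency data at all. For the Gaussian Ornstein–Uhlenbeck process, the same data identify only finitely many linear functionals of a slope with a given bounded support.

## 3 Tikhonov regularization

We now ask how accurately the two readings determine the slope. Assumption 2.2 is maintained throughout this section.

### 3.1 Estimator

We use the estimator of Babii (2020) with $W_t=(X_t,X_{t+1})$ and the indicator instrument function of Domínguez and Lobato (2004),
$$
\Psi(u,w)=\mathbb 1\{w_1\le u_1,\ w_2\le u_2\},\qquad u\in[0,2]^2.
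$$
Let $r(u)=\mathbb E[Y_t\Psi(u,W_t)]$ and $(Kb)(u)=\mathbb E[\langle Z_t,b\rangle\Psi(u,W_t)]$, so that $r=K\beta$. Let $\hat r$ and $\hat K$ be the corresponding sample means over $t=1,\dots,T$. The estimator is
$$
\hat\beta=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r,\qquad \alpha=T^{-1/2}.
$$
It uses no knowledge of the diffusion, the first stage, or the smoothness of the slope.

### 3.2 Statistical properties

Fix $\mu,\sigma,f$, an integer $p\ge1$, and $R>0$. Let $\mathcal P$ be the class of distributions that satisfy (1), (2), and the following assumption.

**Assumption 3.1.** *(i) The slope lies in the Sobolev ball $\|\beta\|_{H^p[0,1]}\le R$. (ii) For all $T$, $\mathbb E\|\hat r-r\|^2+\mathbb E\|\hat K-K\|_{\rm op}^2\le D/T$.*

Condition (ii) follows from absolutely summable autocovariances, as in Babii (2020, Assumption 3.1). We take $D$ to be a sufficiently large constant, depending on $\mu,\sigma,f$. Define
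$$
\hat{\mathcal R}_T=\sup_{\mathcal P}\mathbb E\|\hat\beta-\beta\|^2,\qquad
\mathcal R_T=\inf_{\check\beta}\sup_{\mathcal P}\mathbb E\|\check\beta-\beta\|^2 .
$$
The infimum is over all estimators based on $(Y_t,Z_t,W_t)_{t=1}^T$, including those that know $\mu,\sigma,f$. The constants $c,C>0$ below depend only on $\mu,\sigma,f,p,R,D$.

One numerical feature of the diffusion will matter. Let $\ell=\int_0^1dx/\sigma(x)$ and $y(x)=\ell^{-1}\int_0^xdx'/\sigma(x')$. In the coordinate $y\in[0,1]$, the generator is
$$
\frac1{2\ell^2}\left(\partial_y^2+2\nu\,\partial_y\right),\qquad \nu(y(x))=\ell\left(\frac{\mu(x)}{\sigma(x)}-\frac{\sigma'(x)}2\right). \tag{4}
$$
For smooth coefficients, put $q=\nu^2-\nu'$ and
$$
\kappa=\int_0^1q^2-\Big(\int_0^1q\Big)^2+q'(0)-q'(1).
$$

**Theorem 3.1.** *Let Assumption 2.2 hold, and let $f$ be bounded and not a.e. constant. For all large $T$:*

*(i) We have $c(\log T)^{-2p}\le\mathcal R_T\le\hat{\mathcal R}_T\le C(\log T)^{-p}$.*

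*(ii) If $f\in C^2[0,1]$ and $(f'(0),f'(1))\ne(0,0)$, then*
$$
\hat{\mathcal R}_T\le(\log T)^{-2p}\exp\big(C\sqrt{\log\log T}\big).
$$

*(iii) If, in addition, $\mu,\sigma\in C^\infty[0,1]$ and $\kappa\ne0$, then*
$$
\mathcal R_T\asymp\hat{\mathcal R}_T\asymp(\log T)^{-2p}.
$$

Part (ii) covers every nonconstant linear or quadratic first stage. For these, the minimax risk is $(\log T)^{-2p+o(1)}$ for every diffusion satisfying Assumption 2.2. Part (iii) covers an open dense set of smooth diffusions, since $\kappa$ is a continuous, nonzero polynomial functional of $\nu$. In Example 2.1, $\kappa=\theta^4/180-2\theta^2$, which vanishes only at $\theta=\sqrt{360}$.

The lower bound applies to all estimators. Thus the source condition behind the polynomial rates of Babii (2020) cannot hold uniformly over $\mathcal P$. The proof also shows that the lower bound persists when (2) is strengthened to mean independence from the entire continuous path of $X$.

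The next result shows that neither the boundary condition in (ii) nor the condition $\kappa\ne0$ in (iii) can be omitted.

**Theorem 3.2.** *Let $X$ be reflected Brownian motion on $[0,1]$. For all large $T$:*

*(i) If $f(x)=\cos\pi x$, then $\mathcal R_T\asymp\hat{\mathcal R}_T\asymp(\log T)^{-p}$.*

*(ii) For every bounded $f$, including $f(x)=x$,*
$$
\mathcal R_T\ge c\,(\log T)^{-2p}(\log\log T)^{2p\eta},\qquad \eta=1-\frac{1+\log\log2}{\log 2}=0.086\ldots
$$

For Brownian motion, $\omega_{jk}$ is proportional to $(j-k)(j+k)$, so the available values lie in a multiplication table. Such a table repeats its entries many times, and $\eta$ is the exponent in Erdős's problem of counting the distinct ones. When $\kappa\ne0$, the repeated values split by polynomially small amounts. This is enough to make them informative.

## 4 Conclusions

When a low-frequency instrument is a sampled diffusion, linear completeness can be decided from its dynamics. For smooth reflected diffusions, the moment conditions of a merely predetermined instrument never identify the intraday slope. Those of a relevant instrument that is exogenous at both ends of the day always do. The optimal accuracy is logarithmic, and the Tikhonov estimator generically attains it without adapting its tuning parameter.

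Our upper bounds use indicator instruments and fully observed trajectories $Z_t$. They do not cover the logistic instrument function. Time-averaged readings and multivariate diffusions also remain open.

## APPENDIX

### A.1 Proofs

**Notation.** We write $\|\cdot\|$ for $L_2$ norms with respect to Lebesgue measure. For compactly supported $b\in L_2(\mathbf R)$, the Laplace transform $\tilde b(z)=\int b(s)e^{-zs}ds$ is entire. By (3), for $b$ supported in $[0,1]$,
$$
\mathbb E[\xi_b\,\phi_j(X_0)\phi_k(X_1)]=f_{jk}\,e^{-\lambda_k}\,\tilde b(\omega_{jk}). \tag{A.1}
$$

The identification results rely on three lemmas. The first is a form of the Müntz theorem; see Luxemburg and Korevaar (1971).

**Lemma A.1.** *Let $\Omega\subset(0,\infty)$ be countable.*

*(i) If $\sum_\Omega1/\omega=\infty$ and $\tilde b=0$ on $\Omega$, then $b=0$.*

*(ii) If $\sum_\Omega1/\omega<\infty$, every open interval supports an infinite-dimensional space of smooth $b$ with $\tilde b=0$ on $\Omega\cup\{0\}\cup(-\Omega)$.*

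*Proof.* (i) After translating $b$, we may assume that $\tilde b$ is bounded on the right half-plane. If $\tilde b\not\equiv0$, it has finitely many zeros in $(0,1]$, and its positive zeros satisfy the Blaschke condition $\sum\omega/(1+\omega^2)<\infty$. This contradicts the hypothesis.

(ii) Given $\varepsilon>0$, remove finitely many points from $\Omega$ to obtain $\Omega'$ with $6\sum_{\Omega'}1/\omega<\varepsilon$. The entire function
$$
z\prod_{\omega\in\Omega}\Big(1-\frac{z^2}{\omega^2}\Big)\prod_{\omega\in\Omega'}\Big(\frac{\sinh(2z/\omega)}{2z/\omega}\Big)^2
$$
has exponential type at most $\varepsilon$. It is polynomially bounded on the imaginary axis, because $(1+x^2)\sin^2(2x)\le4x^2$ for real $x$. This inequality is clear for $x^2\ge1/3$, and otherwise follows from $|\sin y/y|\le e^{-y^2/6}$ for $|y|\le\pi$.

By the Paley–Wiener–Schwartz theorem, the function is the Laplace transform of a nonzero real distribution supported in $[-\varepsilon,\varepsilon]$. Convolution with this distribution is injective on test functions. For small $\varepsilon$, it yields the required space. ∎

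The second lemma is one half of the eigentime identity; see Cheng and Mao (2015).

**Lemma A.2.** *If $J<\infty$, then $A$ has discrete spectrum and $\sum_{k\ge1}1/\lambda_k\le J$.*

*Proof.* Let $u$ belong to the form domain and have mean zero. Averaging $u(x)-u(x')$ over $x'\sim\rho$ gives
$$
u(x)=\int\big(\mathbb 1\{y<x\}-1+F(y)\big)u'(y)\,dy .
$$
The square of the kernel integrates against $\rho(x)dx$ to $F(y)(1-F(y))$. Hence this integral operator, from $L_2(\sigma^2\rho/2)$ to $L_2(\rho)$, has squared Hilbert–Schmidt norm $J$. The form domain therefore embeds compactly in $L_2(\rho)$. Applying the operator to the orthonormal functions $\phi_k'/\sqrt{\lambda_k}$ gives the bound. ∎

**Lemma A.3.** *Let Assumption 2.2 hold and put $\delta=\pi^2/(2\ell^2)$. Then $\lambda_k=\delta k^2+O(1)$ and $\sup|\phi_k|+\sup|\phi_k'|\le C(k+1)$. Moreover:*

*(i) If $f$ is not a.e. constant, then $\lim_{k\to\infty}f_{k+a,k}\ne0$ for some integer $a\ge1$.*

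*(ii) If $f\in C^2$ and $(f'(0),f'(1))\neq(0,0)$, there are $k_0$ and a parity, called good, such that $|f_{jk}|\ge c/j^2$ whenever $j-k$ has good parity and $\min(k,j-k)\ge k_0$.*

*(iii) If $\mu,\sigma\in C^\infty$ and $\kappa\ne0$, then $\lambda_k=\delta k^2+c_0+c_1k^{-2}+O(k^{-4})$ with $c_1\ne0$.*

*Proof.* We work in the coordinate (4), which preserves the hypotheses on $f$ and the numbers $f_{jk}$. In this coordinate $\rho'=2\nu\rho$. Put $z_k^2=2\ell^2\lambda_k$, $\psi_k=\sqrt\rho\,\phi_k$, and $q_+=\nu^2+\nu'$. Then
$$
-\psi_k''+q_+\psi_k=z_k^2\psi_k,\qquad \psi_k'=\nu\psi_k\ \text{ at }0\text{ and }1 .
$$
This is a regular Sturm–Liouville problem with a continuous potential. The classical asymptotics (Freiling and Yurko, 2001, Section 1.1) give, uniformly in $y$,
$$
z_k=k\pi+O(1/k),\qquad \psi_k=\sqrt2\cos k\pi y+O(1/k),\qquad \psi_k'=-\sqrt2\,k\pi\sin k\pi y+O(1). \tag{A.2}
$$
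This proves the first claims.

(i) Since $f_{jk}=\int f\psi_j\psi_k$, (A.2) and the Riemann–Lebesgue lemma give $f_{k+a,k}\to\int_0^1f(y)\cos(a\pi y)\,dy$. If all these limits vanish, $f$ is a.e. constant.

(ii) Put
$$
\chi=\psi_j\psi_k,\quad w=\psi_j'\psi_k-\psi_j\psi_k',\quad \Delta=z_j^2-z_k^2,\quad \Sigma=z_j^2+z_k^2 .
$$
The differential equation and the boundary conditions give $w(0)=w(1)=0$ and
$$
w'=-\Delta\chi,\qquad \Delta w=(2\psi_j'\psi_k'+\Sigma\chi)'-2q_+\chi' .
$$
Thus $\Delta f_{jk}=\int f'w$. A second integration by parts yields
$$
\Delta^2f_{jk}=\big[f'(2\psi_j'\psi_k'+\Sigma\chi)\big]_0^1-\int f''(2\psi_j'\psi_k'+\Sigma\chi)-2\int f'q_+\chi' .
$$
Let $\min(k,j-k)\to\infty$. The last integral is $O(j)=o(\Sigma)$. The first integral is $o(\Sigma)$ by (A.2) and the Riemann–Lebesgue lemma at the frequencies $j\pm k$. At the endpoints $\psi_j'\psi_k'=O(1)$, while $\chi(0)=2+o(1)$ and $\chi(1)=2(-1)^{j-k}+o(1)$. Therefore
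$$
\frac{\Delta^2}{\Sigma}f_{jk}=2\big((-1)^{j-k}f'(1)-f'(0)\big)+o(1).
$$
The leading term is nonzero for at least one parity, and $\Sigma/\Delta^2\ge1/\Sigma\ge c/j^2$.

(iii) For $k\ge1$, the function $\sqrt\rho\,\phi_k'$ is a Dirichlet eigenfunction of $-\partial_y^2+q$ with eigenvalue $z_k^2$. By (A.2), it is the $k$-th one when $k$ is large. The Dirichlet eigenvalues of a smooth potential satisfy the classical expansion
$$
k\pi=z_k-\frac1{2z_k}\int q+\frac1{8z_k^3}\int(q''-q^2)+O(z_k^{-5});
$$
see Fulton and Pruess (1994). Squaring gives $z_k^2=\pi^2k^2+\int q+\kappa/(4\pi^2k^2)+O(k^{-4})$. ∎

**Proof of Theorem 2.1.** For $b\in L_2[0,1]$, the Markov property gives
$$
\mathbb E[\xi_b|X_0,X_{-1},\dots]=\int_0^1b(s)(P_sf)(X_0)\,ds=(\tilde b(A)f)(X_0).
$$

(i) By Lemmas A.2 and A.1(ii), each subinterval supports an infinite-dimensional space of smooth $b$ with $\tilde b(A)=0$. The restriction $\langle g,b\rangle=0$ removes at most one dimension.

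(ii) Suppose that completeness fails in a direction $b\neq0$, and put $f_0=f-\int f\rho$. Then $\tilde b(A)f_0$ is constant and has mean zero, so it vanishes.

If $\tilde b(0)=0$, replace $b$ by its primitive $\int_0^sb$, which is supported in $[0,1]$ and has transform $\tilde b(z)/z$. The identity $\tilde b(A)f_0=0$ is preserved, because the spectral measure of $f_0$ has no atom at zero. After finitely many steps, we have $\int b\ne0$ and
$$
\int_0^1b(s)P_sf_0(x)\,ds=0\quad\text{for a.e. }x .
$$
Let $x$ tend to a natural endpoint. The probability of reaching any fixed interior point by time $1$ then tends to zero (Borodin and Salminen, 2002, Chapter II). Hence $P_sf_0(x)$ converges, uniformly in $s\le1$, to the limit of $f_0$ at that endpoint. This limit must therefore be zero. A monotone function with mean zero and limit zero at an endpoint vanishes a.e., which is a contradiction. ∎

**Proof of Theorem 2.2.** For $b$ supported in $[0,1]$, the Markov property gives $\mathbb E[\xi_b|\mathcal X]=\mathbb E[\xi_b|X_0,X_1]$. Hence (d) implies (b), and (b) is equivalent to (c).

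If (a) fails, Lemma A.1(ii) provides a nonzero $b$ supported in $[0,1]$ such that $\langle g,b\rangle=0$ and (A.1) vanishes for all $j,k$. The bounded bilinear form $(u,v)\mapsto\mathbb E[\xi_bu(X_0)v(X_1)]$ on $L_2(\rho)\times L_2(\rho)$ is then zero. Thus $\mathbb E[\xi_b|X_0,X_1]=0$, and (b) fails.

It remains to show that (a) implies (d). Suppose that $\mathbb E[\xi_b|\mathcal X]$ is constant and $b\ne0$. After an integer shift, $b=b_-+b_0$, where $b_-$ is supported in $(-\infty,0]$ and $b_0\ne0$ is supported in $[0,1]$. By the Markov property, $\mathbb E[\xi_{b_-}|\mathcal X]$ is a function of $(X_k)_{k\le0}$. The same is then true of $\mathbb E[\xi_{b_0}|\mathcal X]$, so
$$
\mathbb E[\xi_{b_0}|\mathcal X]=\mathbb E[\xi_{b_0}|X_k,\ k\le0]=h(X_0)
$$
for a bounded function $h$. Multiplying by $\phi_j(X_0)\phi_k(X_1)$ and using (A.1), we obtain
$$
f_{jk}\,\tilde b_0(\omega_{jk})=\int h\phi_j\phi_k\,\rho .
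$$
Both $f_{jk}$ and the right side are symmetric in $(j,k)$. Hence $\tilde b_0(z)-\tilde b_0(-z)$ vanishes on $\Omega(f)$. By Lemma A.1(i), $b_0(s)=b_0(-s)$ a.e. Since $b_0$ is supported in $[0,1]$, this forces $b_0=0$, a contradiction. ∎

**Proof of Theorem 2.3.** (i) Take $a$ from Lemma A.3(i). For all large $k$, the number $\omega_{k+a,k}=2\delta ak+O(1)$ belongs to $\Omega(f)$. Along the multiples $k$ of a sufficiently large integer, these numbers are distinct and their reciprocals have an infinite sum. Thus (a) holds.

(ii) We use the following inverse spectral theorem (Coleman and McLaughlin, 1993; Albeverio, Hryniv, and Mykytyuk, 2005). If $0<\lambda_1<\lambda_2<\cdots$ and $\sum_k(\sqrt{\lambda_k}-\pi k)^2<\infty$, then $(\lambda_k)$ is the Dirichlet spectrum of $u\mapsto-\rho\,(u'/\rho)'$ on $[0,1]$ for some strictly positive $\rho\in H^1[0,1]$.

Normalize $\rho$ to be a density. The substitutions $\phi=u'/\rho$ and $u=-\rho\phi'/\lambda$ show that the same numbers form the nonzero Neumann spectrum of $\phi\mapsto-(\rho\phi')'/\rho$. This is the operator $A$ of the reflected diffusion with $\sigma^2=2$ and $\mu=\rho'/\rho\in L_2$. For this diffusion $J<\infty$.

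Let $d_k$ be the largest power of two not exceeding $k^{1/4}$. Choose $\lambda_k$ to be the smallest multiple of $d_k$ that is at least $\pi^2k^2$. This sequence is strictly increasing and $\sqrt{\lambda_k}-\pi k=O(k^{-3/4})$, so the theorem applies.

We count the distinct values of $\lambda_j-\lambda_k$ in $(0,x]$. If $k\le x^{1/4}$, then $j=O(\sqrt x)$, which gives $O(x^{3/4})$ values. If $k>x^{1/4}$, both eigenvalues are multiples of $d_{\lceil x^{1/4}\rceil}>x^{1/16}/2$, which gives $O(x^{15/16})$ values. The reciprocals of all the distinct positive differences are therefore summable, and (a) fails for every $f$. ∎

The upper bounds need two more lemmas. For a finite set $\Omega\subset(0,\infty)$, put
$$
\omega_*=\min\Omega,\qquad \Pi(\Omega)=\max_{\omega\in\Omega}\prod_{\omega'\in\Omega\setminus\{\omega\}}\frac{2\max\Omega}{|\omega-\omega'|}.
$$
The next lemma is a Müntz–Jackson estimate with control of the coefficients. It combines two classical devices, incomplete polynomials and the approximation of a single power; see Lorentz, von Golitschek, and Makovoz (1996).

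**Lemma A.4.** *There is an absolute constant $C_0\geq1$ with the following property. If $\omega_*\ge10$, $\sum_\Omega1/\omega\ge C_0$, and $\|\beta\|_{H^p}\le R$, then there are coefficients $a_\omega$ such that*
$$
\Big\|\beta-\sum_{\omega\in\Omega}a_\omega e^{-\omega\,\cdot}\Big\|\le C\omega_*^{-p},\qquad \max_\omega|a_\omega|\le Ce^{C_0\omega_*}\Pi(\Omega).
$$

*Proof.* Put $N=\lfloor\omega_*/10\rfloor$ and $x=e^{-s}\in[1/e,1]$. By Jackson's theorem, a polynomial $P(x)$ of degree at most $N$ approximates $\beta$ in $L_2$ within $CN^{-p}$. Its $L_2[1/e,1]$ norm is bounded by $C$. Expanding it in the Legendre polynomials of this interval shows that its absolute coefficients sum to at most $Ce^{C'N}$, with $C'$ absolute.

Let
$$
Q(x)=\sum_{i=N}^{8N}\binom{8N}{i}x^i(1-x)^{8N-i}.
$$
By Hoeffding's inequality, $0\le1-Q\le e^{-N/2}$ on $[1/e,1]$. The absolute coefficients of $Q$ sum to at most $3^{8N}$. Consequently,
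$$
PQ=\sum_{m=N}^{9N}c_mx^m,\qquad \sum_m|c_m|\le Ce^{C_0N}
$$
for an absolute constant $C_0\ge1$, and $PQ$ still approximates $\beta$ within $CN^{-p}$.

For $N\le m\le9N$, define
$$
\Theta_m=\prod_{\omega\in\Omega}\frac{\omega-m}{\omega+m}\le\exp\Big(-2m\sum_\Omega\frac1\omega\Big)\le e^{-2C_0N},
\qquad G_m(z)=\frac{\Theta_m}{z+m}\prod_{\omega\in\Omega}\frac{\omega-z}{\omega+z}.
$$
The residue of $G_m$ at $-m$ is one. Thus $G_m$ is the Laplace transform on $(0,\infty)$ of $e^{-ms}+\sum_\omega r_{m\omega}e^{-\omega s}$, where
$$
|r_{m\omega}|=\frac{2\omega\,\Theta_m}{\omega-m}\prod_{\omega'\ne\omega}\frac{\omega'+\omega}{|\omega'-\omega|}\le2\,\Pi(\Omega).
$$
The product in $G_m$ has modulus one on the imaginary axis. By Plancherel's theorem, this exponential sum has $L_2(0,\infty)$ norm $\Theta_m/\sqrt{2m}$.

Take $a_\omega=-\sum_mc_mr_{m\omega}$. These coefficients satisfy the stated bound, and the additional error is at most $\sum_m|c_m|\Theta_m\le Ce^{-C_0N}$. ∎

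**Lemma A.5.** *For every large $n$, there is a set of pairs $1\le k<j\le2n$ with $|f_{jk}|\ge cn^{-2}$ whose values $\omega_{jk}$ are distinct and form a set $\Omega_n$ with*
$$
\sum_{\Omega_n}1/\omega\ge C_0,\qquad \Pi(\Omega_n)\le e^{Cn^2}.
$$
*Under the hypotheses of parts (i), (ii), and (iii) of Theorem 3.1, respectively, it can be chosen so that*
$$
\omega_*\ge cn,\qquad \omega_*\ge n^2e^{-C\sqrt{\log n}},\qquad \omega_*\ge cn^2 .
$$

*Proof.* In all cases $\max\Omega_n\le Cn^2$. Suppose that $\Omega_n$ consists of $M+1$ points at mutual distance at least one. Then the $i$-th nearest neighbor of any point is at distance at least $i/2$, so
$$
\Pi(\Omega_n)\le(Cn^2)^M/M!\le e^{Cn^2}. \tag{A.3}
$$
Since $\omega_{jk}=\delta(j^2-k^2)+O(1)$, we can fix an integer $d$ such that two values $\omega_{jk}$ are at least one apart whenever the corresponding integers $j^2-k^2$ are at least $d$ apart.

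*Case (i).* Take $a$ from Lemma A.3(i), and use the pairs $(k+a,k)$ with $k\in d\mathbf Z\cap[\varepsilon n,n]$. The reciprocal sum converges to $\log(1/\varepsilon)/(2\delta ad)$, which exceeds $C_0$ for a small fixed $\varepsilon$. Also $\omega_*\ge cn$, and (A.3) applies.

*Case (ii).* Let $\tau=1$ if the good parity is odd, and $\tau=2$ otherwise. Put $h=\exp(\Lambda\sqrt{\log n})$ for a constant $\Lambda$. Consider the pairs defined by
$$
j-k=\tau a,\quad j+k=\tau a',\qquad a\in\Big[\frac n{h^2},\frac n{2h}\Big]\text{ odd},\quad a'\in\Big(\frac nh,n\Big]\text{ prime}.
$$
These $j,k$ are integers with $j\le2n$, and both $k$ and $j-k$ tend to infinity uniformly. Thus Lemma A.3(ii) applies. The integers $j^2-k^2=\tau^2aa'$ are distinct, because $a'$ is the largest prime factor of $aa'$.

By Mertens' theorem, the reciprocals of the primes up to $x$ sum to $\log\log x+\text{const}+O(1/\log x)$. Hence
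$$
\sum_{a,a'}\frac1{aa'}=(1+o(1))\,\frac{\log h}2\cdot\frac{\log h}{\log n}\longrightarrow\frac{\Lambda^2}2 .
$$
Keep only the residue class of $aa'$ modulo $d$ that contributes most to this sum. Then (A.3) applies, and $\sum1/\omega\ge(1+o(1))\Lambda^2/(8\delta d)$. This exceeds $C_0$ for a large fixed $\Lambda$. Finally, $\omega_*\ge cn^2/h^3$.

*Case (iii).* Use all pairs with $k\in[n/2,n]$ and $j-k\in[\varepsilon n,n]$ of good parity. There are at most $n^2$ of them, and Lemma A.3(ii) applies. Since $\omega_{jk}\asymp n(j-k)$, their reciprocal sum is at least $c\log(1/\varepsilon)$ for large $n$, with $c$ independent of $\varepsilon$. Fix $\varepsilon$ so that this exceeds $C_0$. Then $\omega_*\ge cn^2$.

It remains to prove distinctness and to bound $\Pi$. By Lemma A.3(iii),
$$
\omega_{jk}=(j^2-k^2)\Big(\delta-\frac{c_1}{j^2k^2}\Big)+O(n^{-4}).
$$
Two pairs with different $j^2-k^2$ give values at least $\delta/2$ apart. Suppose instead that $j'^2-k'^2=j^2-k^2$ and $k'>k$. Then $j'>j$, so $j'k'\ge jk+n$ and $(jk)^{-2}-(j'k')^{-2}\ge cn^{-5}$. Since $j^2-k^2\ge\varepsilon n^2$ and $c_1\ne0$, the two values are at least $cn^{-3}$ apart.

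For each fixed $k$, the values $\omega_{jk}$ are at least $cn$ apart. Hence at most $n+Cx$ points of $\Omega_n$ lie within distance $x$ of any given point. For $i>2n$, the $i$-th nearest neighbor is therefore at distance at least $ci$. With $M=|\Omega_n|-1\le n^2$, we conclude that
$$
\Pi(\Omega_n)\le(Cn^5)^{2n}\,\frac{(Cn^2)^M}{M!}\le e^{C'n^2}.\qquad∎
$$

The last lemma gives all our lower bounds. Let $N(n)$ be the number of distinct values of $\omega_{jk}$, of any sign, over $0\le j,k\le n$ with $f_{jk}\ne0$.

**Lemma A.6.** *Under Assumption 2.2, $\mathcal R_T\ge c\,(N(n)+1)^{-2p}$ for $n=\lceil C\sqrt{\log T}\rceil$ and all large $T$.*

*Proof.* Write $N=N(n)$. Split $[1/4,3/4]$ into $N+1$ equal intervals, and place a rescaled copy of a fixed smooth bump in each. Some nonzero linear combination $b$ of these bumps satisfies the $N$ restrictions
$$
\tilde b(\omega_{jk})=0\qquad\text{for }j,k\le n\text{ with }f_{jk}\ne0 .
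$$
The supports are disjoint, so $\|b\|_{H^p}\le C(N+1)^p\|b\|$. Normalize $\|b\|=c(N+1)^{-p}$, with $c$ so small that $\|b\|_{H^p}\le R$ and $2\sqrt{2\pi}\,\|b\|\sup|f|\le1$.

Put $\xi_t=\int b(s)f(X_{t+s})ds$ and $h(W_t)=\mathbb E[\xi_t|W_t]$. The density of $W_t$ with respect to $\rho\otimes\rho$ is $\varpi=\sum_ke^{-\lambda_k}\phi_k\otimes\phi_k\in L_2(\rho\otimes\rho)$. The coefficients of $h\varpi$ in the basis $\phi_j\otimes\phi_k$ are given by (A.1). They vanish when $j,k\le n$. Otherwise they are bounded by $Ce^{-(\lambda_j+\lambda_k)/4}$, by (3) and the support of $b$. Since $|h|\le1$,
$$
\mathbb E\,h(W_t)^2\le\mathbb E|h(W_t)|\le\|h\varpi\|_{L_2(\rho\otimes\rho)}\le Ce^{-cn^2}\le1/T, \tag{A.4}
$$
provided that the constant in the definition of $n$ is large.

We now construct a distribution with slope $b$. Let $\zeta_t$ be i.i.d. uniform on $\{0,2\}$ and independent of $X$. Set
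$$
g=0,\qquad Z_t(s)=\zeta_tf(X_{t+s}),\qquad Y_t=h(W_t)+\epsilon_t .
$$
Given the path of $X$ and all the $\zeta_t$, let the $\epsilon_t$ be independent with densities
$$
\varphi(y)\Big\{1+\sqrt{2\pi}\,\mathbb 1\{\zeta_t=0\}\,(\xi_t-h(W_t))\,\mathrm{sign}(y)\Big\},
$$
where $\varphi$ is the standard normal density. Then $\mathbb E[\epsilon_t|X]=\xi_t-h(W_t)$. It follows that $U_t=Y_t-\zeta_t\xi_t$ and $V_t(s)=(\zeta_t-1)f(X_{t+s})$ have mean zero given the entire path of $X$.

The summands of $\hat r$ and $\hat K$ have bounded second moments, and each depends only on one day's path and independent noise. Their correlations at lag $i\ge1$ are at most $e^{-\lambda_1(i-1)}$. Hence Assumption 3.1(ii) holds for large $D$, and the distribution belongs to $\mathcal P$. The same construction with $b$ replaced by zero gives a second member of $\mathcal P$.

The sequence $(Z_t,W_t)$ has the same law under both. Given $\mathcal X$, the daily paths are independent and $\xi_t-h(W_t)$ has mean zero. On days with $\zeta_t=0$ the path is unobserved. Integrating out these paths shows that, given all the $(Z_t,W_t)$, the $\epsilon_t$ are i.i.d. standard normal.

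The Kullback–Leibler divergence between the two laws of the sample is therefore $\frac T2\mathbb E\,h(W_t)^2$, which is at most $\frac12$ by (A.4). Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives $\mathcal R_T\ge c\|b\|^2$. ∎

**Proof of Theorem 3.1.** The lower bound follows from Lemma A.6 and $N(n)\le(n+1)^2$.

For the upper bounds, we construct an approximate source representation in the sense of Hofmann (2006). Define $v_j=-\phi_j'$ on $[0,1]$ and $v_j=\phi_j(1)$ on $(1,2]$. Then $\int_x^2v_j=\phi_j(x)$ for $x\in[0,1]$, and $\|v_j\|\le C(j+1)$. For $j\neq k$, the variable $\phi_j(X_0)\phi_k(X_1)$ has mean zero, so (2) and (3) give
$$
K^*(v_j\otimes v_k)(s)=\mathbb E[Z_0(s)\phi_j(X_0)\phi_k(X_1)]=f_{jk}\,e^{-\lambda_k}e^{-\omega_{jk}s}.
$$
Apply Lemma A.4 to the set $\Omega_n$ of Lemma A.5. Summing over the chosen pairs, put
$$
v=\sum a_{\omega_{jk}}\,e^{\lambda_k}f_{jk}^{-1}\,v_j\otimes v_k .
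$$
Uniformly over $\mathcal P$,
$$
\|\beta-K^*v\|\le C\omega_*^{-p},\qquad \|v\|\le e^{Cn^2}.
$$

The estimation error decomposes as
$$
\hat\beta-\beta=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*(\hat r-\hat K\beta)-\alpha(\alpha I+\hat K^*\hat K)^{-1}\beta .
$$
In the last term, write $\beta=\hat K^*v+(K-\hat K)^*v+(\beta-K^*v)$. The operators $(\alpha I+\hat K^*\hat K)^{-1}\hat K^*$ and $\alpha(\alpha I+\hat K^*\hat K)^{-1}$ have norms at most $1/(2\sqrt\alpha)$ and $1$. Hence
$$
\|\hat\beta-\beta\|\le\frac{\|\hat r-r\|+R\|\hat K-K\|_{\rm op}}{2\sqrt\alpha}+\Big(\frac{\sqrt\alpha}2+\|\hat K-K\|_{\rm op}\Big)\|v\|+\|\beta-K^*v\| .
$$
With $\alpha=T^{-1/2}$, Assumption 3.1 yields
$$
\hat{\mathcal R}_T\le C\big(T^{-1/2}e^{Cn^2}+\omega_*^{-2p}\big).
$$
Choose $n=\lfloor c\sqrt{\log T}\rfloor$ with $c$ so small that the first term is $O(T^{-1/4})$. The three bounds on $\omega_*$ in Lemma A.5 give the three upper bounds. ∎

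**Proof of Theorem 3.2.** Here $\lambda_k=\pi^2k^2/2$, and $\phi_k(x)=\sqrt2\cos k\pi x$ for $k\ge1$.

(i) If $f(x)=\cos\pi x$, then $f_{jk}=0$ unless $|j-k|=1$. Thus $N(n)\le2n$, and the claim follows from Lemma A.6 and Theorem 3.1(i).

(ii) Every nonzero $|\omega_{jk}|$ with $j,k\le n$ equals $\pi^2/2$ times a product of two positive integers not exceeding $2n$. By Ford (2008), the number of distinct products of this kind is of order $n^2(\log n)^{-\eta}(\log\log n)^{-3/2}$. Thus $N(n)\le Cn^2(\log n)^{-\eta}$, and Lemma A.6 gives the claim. ∎
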